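\documentclass[12pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title[Failure of monotonicity in closed networks]
{Sharp bounds for the failure of monotonicity in large closed
client/server networks in ageing environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{60K25, 60K37, 60E15, 90B25}
\keywords{Closed queueing network; Semi-Markov environment; Fluid
limit; Stochastic comparison; Repair strategies}

\begin{abstract}
The paper is concerned with Abramov's closed client/server network
in semi-Markov environment, with initially empty client stations, in
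the limit of a large number of units. It has been suggested that,
when the transmission rates only grow with time, a worse state of
the environment leads to longer queues. We show that this is false
and find the exact size of the failure. If the environment passes
through its states one by one, then the total queue after a better
start is stochastically at most $\kappa=1.2984\ldots$ times the
total queue after a worse start, and $\kappa$ is best possible. If
the rates are only known to be ordered, then the best constant for
the maximal total queue is $2$. In both cases the exact bound is
found at every level of congestion, and two client stations suffice
to approach it. With at least two client stations, the continuous
payment functions that always favor the better start in an
environment of the first kind are exactly the nondecreasing concave
functions of the total queue. For the payment for exceeding a level
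in a subset of stations, the better of two repair strategies can
change with the horizon in any prescribed finite pattern, given
enough stations.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
We study a closed network in which $N$ units circulate between a
server station and $k$ client stations. The server station has
infinitely many exponential servers. Each unit there moves to client
station $j$ at rate $\lambda_j(\E(t))$, where $\E(t)$ is the state
of an external semi-Markov process, the environment. Client station
$j$ has one server, which returns units to the server station at
rate $N\mu_j$. At time $0$ all units are in the server station.

For constant rates the behavior of this network as $N\to\infty$ was
found by Kogan and Liptser \cite{KL} and, for autonomous service, by
Abramov \cite{A2000}. The environment was introduced by Abramov
\cite{A}, who derived the equations for the limiting normalized
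queue-lengths $q_1(t),\ldots,q_k(t)$. All results of the present
paper concern these limits. Their sum $q(t)$ is called the total
queue.

In Section 8 of \cite{A} it is proposed to restrict attention to
environments in which the rates grow with time. The queues are said
to grow faster there than under fixed rates, and it is suggested
that repair strategies, that is, initial states of the environment,
can then be compared on different time intervals. These problems are
left open. Our aim is to determine how much of this program can be
carried out.

There is a large literature on monotonicity of queueing networks. In
closed networks the throughput is known to be monotone in the
population and, for fixed routing, in the speed of service (e.g.
Adan and van der Wal \cite{AW}, Shanthikumar and Yao \cite{SY},
Tsoucas and Walrand \cite{TW}). These results deal with cumulative
or long-run quantities, and not with the queue at a given instant.
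Comparisons at a given instant are available for open networks (e.g.
Kella and Whitt \cite{KW}, Leahu and Mandjes \cite{LM}, Lindvall
\cite{L}). Examples of non-monotone behavior are known for
multiclass networks (e.g. Ye \cite{Y}). For an epidemic model with
ordered time-dependent rates such examples were given by Chikina and
Pegden \cite{CP}, without a bound for the size of the effect. The
idea of asking for the exact worst case of an anomaly goes back to
Graham \cite{G}. We know of no earlier bound of this kind for the
present network.

The results are as follows.

\smallskip
$\bullet$ Let the environment pass one by one through states with
nondecreasing rates. The networks with a better and a worse initial
state can be coupled so that their total queues satisfy
$q(t)\le\kappa q^*(t)$ for all $t$, where
\begin{equation}\label{kappa}
\kappa=\max_{x>0}\Big(1+\frac1x\Big)(1-\ee^{-x})=1.2984\ldots
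\end{equation}
This holds for any number of stations and states and any sojourn
times. No smaller constant works even for two stations and two
states (Theorem \ref{T1}).

\smallskip
$\bullet$ If the rates of the two networks are merely ordered, then
$\max_{t\le T}q(t)\le2\max_{t\le T}q^*(t)$. No smaller constant
works even for two stations and a three-state Markov environment
with nondecreasing rates (Theorem \ref{T2}).

\smallskip
$\bullet$ For $k\ge2$, a continuous payment function favors the
better initial state in all environments of the first kind if and
only if it is a nondecreasing concave function of the total queue
(Theorem \ref{T3}). For the payment considered in \cite{A}, the
better strategy can be prescribed arbitrarily at $n$ suitable
horizons, with $2n$ stations (Theorem \ref{T4}).

\smallskip
The number \eqref{kappa} has appeared before in an unrelated
problem, the comparison of gradient flow with ridge regression by
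Ali, Kolter and Tibshirani \cite{AKT}.

The rest of the paper is arranged in the following way. Section
\ref{Mot} recalls the practical questions, and Section \ref{Def}
contains the definitions. Section \ref{Gen} establishes comparison
properties of the queue-length processes. Section \ref{Const} treats
constant rates and builds the basic example. The main theorems are
proved in Section \ref{Main}, and repair strategies are compared in
Section \ref{App}. A numerical example is given in Section
\ref{Num}, and Section \ref{Con} concludes the paper.

\section{Motivation}\label{Mot}
Two performance measures are considered in \cite{A}. The first one
is the time until the network is \textit{at risk}, that is, until
the client stations hold more than a fraction $\alpha$ of all units:
$$
\tau(\alpha)=\inf\{t: q(t)>\alpha\}.
$$
Suppose that a network has been certified to stay below the level
$\alpha$ during $(0,T)$ with probability $P$. It is then repaired,
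so that its environment starts from a better state. One would like
to keep the certificate without a new calculation. This turns out to
be possible only if $\alpha$ is replaced by a larger level, and we
find the smallest level that works for all networks.

The second measure is a payment. A thorough repair costs $X$ and a
simple repair costs $Y$. In addition, one pays $C$ for each unit of
time in $(0,T)$ during which the queue in a given subset of client
stations exceeds a given level. The question of \cite[Section 8]{A}
is whether the comparison of the two strategies for one value of $T$
says anything about another value. We show that the monotonicity
conditions proposed there do not by themselves permit such a
conclusion.

\section{Ageing environments and limiting queue-length processes}
\label{Def}

\subsection{Limiting queue-length processes}
A \textit{rate path} is a right-con\-tin\-u\-ous, locally bounded
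function $\bl(t)=(\lambda_1(t),\ldots,\lambda_k(t))$ with
nonnegative components. A realization of the environment gives the
rate path $\lambda_j(t)=\lambda_j(\E(t))$. (In \cite{A} the symbol
$\lambda_j(t)$ has another meaning.) Inequalities between vectors
are componentwise.

Fix $\mu_1,\ldots,\mu_k>0$, and let $\bb\ge0$, $\sum_j\beta_j<1$.
The \textit{solution starting from} $\bb$ is the function
$\bq=(q_1,\ldots,q_k)$ defined by
\begin{equation}\label{fluid}
\begin{aligned}
q_j(t)&=\max\Big\{\beta_j+\int_0^tf_j(u)\dd u,\
\max_{0\le s\le t}\int_s^tf_j(u)\dd u\Big\},\\
f_j(t)&=\lambda_j(t)[1-q(t)]-\mu_j,\qquad q(t)=\sum_{j=1}^kq_j(t).
\end{aligned}
\end{equation}
Let $S_{j,N}(t)$ count the instants at which station $j$ may release
a unit, and assume that $S_{j,N}(t)/N\to\mu_jt$ in probability. Then
the $j$th queue-length at time $t$, divided by $N$, converges in
probability to $q_j(t)$ with $\bb=0$ \cite[relation (4.14)]{A}.
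Unless stated otherwise, $\bb=0$.

The right-hand side of \eqref{fluid} is Lipschitz in $q$, so the
solution exists and is unique by successive approximations. It is
locally Lipschitz, and for almost all $t$
\begin{equation}\label{der}
q_j'(t)=r_j(t):=
\begin{cases}
f_j(t),&q_j(t)>0,\\
f_j^+(t),&q_j(t)=0.
\end{cases}
\end{equation}
In particular $f_j\le q_j'\le f_j^+$, and hence $q(t)<1$ for all
$t$. Relations involving such derivatives are understood to hold
almost everywhere.

\subsection{Classification of environments}
The environment has finitely or countably many states
$\E_1,\E_2,\ldots$ and makes finitely many transitions in finite
time. We assume that
\begin{equation}\label{order}
\lambda_j(\E_l)\le\lambda_j(\E_m)\quad\text{for all $j$ and }l\le m.
\end{equation}
The symbols $\mathbb{P}_l$ and $\mathbb{E}_l$ refer to the
environment that begins a sojourn in $\E_l$ at time $0$.

\begin{defn}
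The environment is \textit{ageing} if every transition increases the
index of the state. It is \textit{gradually ageing} if, moreover,
from every state $\E_l$ other than the last one it passes to
$\E_{l+1}$ after an almost surely finite time.
\end{defn}

\begin{defn}
We write $\E_l\preceq\E_m$ if the environments starting from $\E_l$
and $\E_m$ can be coupled so that their rate paths satisfy
$\bl(t)\le\bl^*(t)$ for all $t$.
\end{defn}

An ageing Markov environment satisfies both conditions of
\cite[Section 8]{A}. These are \eqref{order} and the inequalities
$z_{l,m}\ge z_{m,l}$, $l<m$, for the transition rates. The example
in \cite[Section 9]{A} is gradually ageing.

A gradually ageing environment that starts from $\E_l$ enters
$\E_m$, $m>l$, at a finite random time $h$, and then has the law
$\mathbb{P}_m$. So it admits the coupling
\begin{equation}\label{shift}
\bl^*(t)=\bl(t+h),\qquad \bl\text{ nondecreasing},
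\end{equation}
and in particular $\E_l\preceq\E_m$.

\subsection{Two extremal functions}
For $0<\alpha<1$ put
\begin{align}
\Psi_1(\alpha)&=\max_{x\ge\alpha/(1-\alpha)}
\alpha\Big(1+\frac1x\Big)(1-\ee^{-x})
=\sup_{\alpha<b<1}b\big(1-\ee^{-\alpha/(b-\alpha)}\big),
\label{psi1}\\
\Psi_2(\alpha)&=1-(1-\alpha)\ee^{-\alpha/(1-\alpha)}.\label{psi2}
\end{align}
The derivative of $(1+1/x)(1-\ee^{-x})$ has the sign of
$1+x+x^2-\ee^x$, whose only positive zero is $x_*=1.7932\ldots$.
Therefore, with $\alpha_*=x_*/(1+x_*)\approx0.642$,
$$
\Psi_1(\alpha)=
\begin{cases}
\kappa\alpha,&\alpha\le\alpha_*,\\
1-\ee^{-\alpha/(1-\alpha)},&\alpha\ge\alpha_*.
\end{cases}
$$
We have $\alpha<\Psi_1(\alpha)\le\kappa\alpha$ and
$\alpha<\Psi_2(\alpha)\le2\alpha$. Also
$\Psi_2(\alpha)/\alpha\to2$ as $\alpha\to0$.

\section{Comparison properties of the queue-length processes}
\label{Gen}
Individual queues may rise and fall in an ageing environment. The
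total queue does not fall.

\begin{prop}\label{P1}
If $\bl$ is nondecreasing and $\bb=0$, then $q$ is nondecreasing.
\end{prop}

\begin{proof}
Let $r=\sum_jr_j$, with $r_j(t)$ defined for every $t$ by
\eqref{der}. Fix $s\le t$, and put
$V=\max_j\lambda_j(t)\int_s^tr^+(u)\dd u$. For $s\le u\le t$,
\begin{equation}\label{fV}
r_j(t)\ge f_j(t)\ge f_j(u)-\lambda_j(u)[q(t)-q(u)]\ge f_j(u)-V.
\end{equation}
Moreover, $r_j(t)\ge-V$. This is clear if $q_j(t)=0$ or if
$r_j(s)=f_j(s)\ge0$. If $q_j(s)=0<q_j(t)$, it follows from
\eqref{fV}, because $f_j(u)>0$ for some $u\in[s,t]$. We need and
claim this bound only when $q_j(s)=0$. Together with \eqref{fV} for
$u=s$, it gives $r_j(t)\ge r_j(s)-V$ in all cases. Hence
$r(t)\ge r(s)-kV$.

Since $r(0)\ge0$, we can define $s^*=\sup\{s\le t:r(s)\ge0\}$. Let
$s$ tend to $s^*$ within this set. As $r^+=0$ on $(s^*,t]$, we have
$V\to0$, and so $r(t)\ge0$.
\end{proof}

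Part (i) of the next proposition is a counterpart, for
time-dependent routing, of the monotonicity of cumulative throughput
mentioned in the introduction.

\begin{prop}\label{P2}
Let $\bl$ be nondecreasing and $\bl^*\ge\bl$. Let $\bq$ be the
solution for $\bl$ starting from $0$, and let $\bq^*$ be the
solution for $\bl^*$ starting from $\bb$.

{\rm(i)} For all $t$ we have $D(t):=\int_0^t[q^*(u)-q(u)]\dd u\ge0$.

{\rm(ii)} If $\bl^*=\bl$ and $\bb\le c\bl(0)$ for some $c\ge0$, then
$\bq^*(t)-\bq(t)\le c\bl(t)$ for all $t$.
\end{prop}

\begin{proof}
We have $f_j^*-f_j\ge-\lambda_jD'$. Integration by parts gives
\begin{equation}\label{parts}
\int_s^t(f_j^*-f_j)\dd u\ge
\lambda_j(s)D(s)+\int_{(s,t]}D\dd\lambda_j-\lambda_j(t)D(t),
\end{equation}
with equality if $\bl^*=\bl$.

(i) Suppose that $D$ takes a negative value. For small $\epsilon>0$
there is a first $t$ with $D(t)=-\epsilon(1+t)$. Then
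$D'(t)\le-\epsilon$, and $D\ge D(t)$ on $[0,t]$. The right-hand side
of \eqref{parts} is therefore nonnegative for all $s\le t$, and
\eqref{fluid} gives $\bq^*(t)\ge\bq(t)$. Thus $D'(t)\ge0$, a
contradiction.

(ii) Put $M(t)=\max\{c,\max_{s\le t}D(s)\}$. The right-hand side of
\eqref{parts} is at most $\lambda_j(t)[M(t)-D(t)]$. For $s=0$ this
remains true after adding $\beta_j$, because $D(0)=0$ and
$\beta_j\le\lambda_j(0)M(t)$. By \eqref{fluid},
\begin{equation}\label{MD}
q_j^*(t)-q_j(t)\le\lambda_j(t)[M(t)-D(t)].
\end{equation}
At a first $t$ with $D(t)=c+\epsilon(1+t)$ we would have
$D'(t)\ge\epsilon$ and $M(t)=D(t)$, contrary to \eqref{MD}. So
$M\equiv c$, and the assertion follows from \eqref{MD} and (i).
\end{proof}

The following contraction property is of a type familiar for
monotone conservative systems (see Crandall and Tartar \cite{CT}).

\begin{prop}\label{P3}
Let $\bq$ and $\widehat\bq$ be two solutions for the same rate path,
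with arbitrary initial vectors. Then
$$
W=\max\Big\{\sum_j(q_j-\widehat q_j)^+,\
\sum_j(\widehat q_j-q_j)^+\Big\}
$$
is nonincreasing. In particular, $|q(t)-\widehat q(t)|\le W(0)$.
\end{prop}

\begin{proof}
Where $q_j>\widehat q_j$, we have
$q_j'-\widehat q_j'\le f_j-\widehat f_j=\lambda_j(\widehat q-q)$. So
the first sum has nonpositive derivative on the set
$\{q\ge\widehat q\}$, on which it coincides with $W$. The set
$\{q\le\widehat q\}$ is treated symmetrically.
\end{proof}

We combine the last two propositions by truncating the initial
vector. This is the device used for nonlinear interpolation between
$L^1$ and $L^\infty$ (cf. Brezis and Strauss \cite{BS}). The result
says that a set of stations can inherit only as much initial backlog
as was held by stations, or fractions of stations, of no greater
total rate.

\begin{prop}\label{P4}
Let $\bl$ be nondecreasing, and let $\bq$ and $\widehat\bq$ be the
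solutions starting from $\bb$ and from $0$. For every $t$ and every
set $J$ of stations there are $\omega_1,\ldots,\omega_k\in[0,1]$
such that
$$
\sum_{j=1}^k\omega_j\lambda_j(0)\le\sum_{j\in J}\lambda_j(t),\qquad
\sum_{j\in J}[q_j(t)-\widehat q_j(t)]\le\sum_{j=1}^k\omega_j\beta_j.
$$
\end{prop}

\begin{proof}
For $c\ge0$ let $\bq^c$ be the solution starting from the vector
with components $\min\{\beta_j,c\lambda_j(0)\}$. Compare $\bq$ with
$\bq^c$ by Proposition \ref{P3}, and $\bq^c$ with $\widehat\bq$ by
Proposition \ref{P2}(ii). This gives
$$
\sum_{j\in J}[q_j(t)-\widehat q_j(t)]\le
\sum_{j=1}^k[\beta_j-c\lambda_j(0)]^++c\sum_{j\in J}\lambda_j(t).
$$
By linear programming duality, the minimum of the right-hand side
over $c\ge0$ equals the maximum of $\sum_j\omega_j\beta_j$ over the
weights $\omega_j\in[0,1]$ that satisfy the first inequality of the
proposition.
\end{proof}

\section{Bottleneck analysis in the case of constant rates}
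\label{Const}
Let $\bl$ be constant. A station with $\lambda_j=0$ stays empty. For
the other stations put $b_j=1-\mu_j/\lambda_j$, so that
$f_j=\lambda_j(b_j-q)$. Denote
$\overline q(t)=t^{-1}\int_0^tq(u)\dd u$.

\begin{prop}\label{P5}
For constant rates, $\bb=0$, $\lambda_j>0$ and $t>0$,
\begin{equation}\label{closed}
q_j(t)=\lambda_jt\,[b_j-\overline q(t)]^+.
\end{equation}
If $b=\max_jb_j>0$, then $q(t)\uparrow b$ as $t\to\infty$. The
stations with $b_j<b$ are eventually empty, and those with $b_j=b$
share the total queue in proportion to $\lambda_j$.
\end{prop}

\begin{proof}
By Proposition \ref{P1}, $\int_0^tf_j\dd u$ is concave in $t$. Its
minimum over $[0,t]$ is attained at an endpoint, and \eqref{fluid}
reduces to \eqref{closed}. The functions $q$ and $\overline q$ have
a common limit. It is at least $b$, since $q_j\le1$. If it were
greater than $b$, all queues would eventually vanish, which is
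absurd. The rest is read from \eqref{closed}.
\end{proof}

The accumulation of units in the most heavily loaded stations is
well known (e.g. \cite{ADW}). We emphasize that a station with
$\lambda_j>\mu_j$ can become empty. The assertion in \cite[Sections
3 and 5]{A} that such a station remains a bottleneck therefore does
not extend from $k=1$ to $k\ge2$, and the expression (5.10) there
can become negative. From \cite{A} we use only the limit equation.

Our basic example consists of a slow station and a fast one. Let
$0<a<b<1$, $n>0$, and
\begin{equation}\label{ex}
\mu_1=1-b,\quad\mu_2=n,\qquad\bl=(1,\nu),\quad\nu=\frac{n}{1-a}.
\end{equation}
Thus $b_1=b$ and $b_2=a$.

\begin{prop}\label{P6}
As $n\to\infty$, the total queue of network \eqref{ex} converges for
every $t>0$ to
\begin{equation}\label{qa}
q^{a}(t)=b-(b-a)\ee^{-(t-t_a)^+},\qquad t_a=\frac{a}{b-a}.
\end{equation}
\end{prop}

\begin{proof}
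Put $a_n=(b+\nu a)/(1+\nu)$. Both stations become busy at once, and
station 1 never empties. While both are busy,
$q'=(1+\nu)(a_n-q)$, whence
\begin{equation}\label{exsol}
q(t)=a_n\big(1-\ee^{-(1+\nu)t}\big),\qquad
q_2(t)=\frac{\nu}{1+\nu}\,[q(t)-(b-a)t].
\end{equation}
The last expression is concave and has one positive zero $t^{(n)}$.
After this time station 2 stays empty by \eqref{closed}, and
$q'=b-q$. As $n\to\infty$, we have $a_n\to a$, $t^{(n)}\to t_a$ and
$q(t^{(n)})\to a$.
\end{proof}

With the smaller rates $(1,0)$ the total queue is $b(1-\ee^{-t})$,
and at time $t_a$ it is greater than $a=q^a(t_a)$. The reason is
that the fast station keeps units away from the slow one, and
releases them as soon as the total queue exceeds $a$.

\section{The main theorems on the size of the failure of
monotonicity}\label{Main}

\subsection{Gradually ageing environments}
We first show that no number of additional stations or states can
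improve on the basic example.

\begin{prop}\label{P7}
Let $\bl$ be nondecreasing and $h>0$. Let $\bq$ and $\bq^*$ be the
solutions starting from $0$ for the rate paths $\bl(t)$ and
$\bl(t+h)$. If $0<\alpha<1$ and $q^*(T)\le\alpha$, then
$q(T)\le\Psi_1(\alpha)$.
\end{prop}

\begin{proof}
We may assume that $q(T)>\alpha$. Put
$\widehat\bq(t)=\bq^*(t-h)$ for $t\ge h$. This is the solution for
$\bl$ that is started empty at time $h$. By Proposition \ref{P1},
$\widehat q\le\alpha$ on $[h,T+h]$. Introduce the nondecreasing
functions
$$
g_j(t)=(1-\alpha)\lambda_j(t)-\mu_j,\qquad
\Gamma(t)=\sum_{j=1}^kg_j^+(t).
$$
Then $f_j=g_j+\lambda_j(\alpha-q)$, and $\widehat q_j'\ge g_j$ on
$[h,T+h]$.

\smallskip
\textit{Step 1. The last busy periods.} Let $s_j$ be the last zero
of $q_j$ in $[0,T]$, and for $t\le T$ put
$$
A(t)=\{j:s_j<t\},\qquad p(t)=\sum_{j\in A(t)}q_j(t).
$$
The function $p$ is Lipschitz, $p\le q$, $p(0)=0$, $p(T)=q(T)$, and
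$p'=\sum_{j\in A(t)}f_j$. Let $\theta\in(0,T)$ be the last time at
which $p=\alpha$, and put
$$
J=A(\theta),\qquad\Lambda=\sum_{j\in J}\lambda_j(\theta),\qquad
\gamma(t)=\sum_{j\in J}g_j(t)+\sum_{j\notin J}g_j^+(t).
$$
Since $\sum_{j\in J}q_j(\theta)=\alpha$, we have $\Lambda>0$. The
function $\gamma$ is nondecreasing and $\gamma\le\Gamma$.

For $t<\theta$ we have $A(t)\subseteq J$, so that
\begin{equation}\label{before}
p'\le\Gamma+\Lambda(\alpha-p)^+\quad\text{on }(0,\theta).
\end{equation}
On $(\theta,T]$ put $\xi=p-\alpha$, so that $0<\xi<1-\alpha$. There
$\xi'\le\sum_{j\in A(t)}(g_j-\lambda_j\xi)$. As $A(t)\supseteq J$,
we have $\sum_{j\in A(t)}g_j\le\gamma$ and
$\sum_{j\in A(t)}\lambda_j\ge\Lambda$. Also
$\lambda_j\ge g_j/(1-\alpha)$. We obtain two inequalities:
\begin{equation}\label{after}
\xi'\le\gamma-\Lambda\xi,\qquad
\xi'\le\gamma\Big(1-\frac{\xi}{1-\alpha}\Big)
\quad\text{on }(\theta,T).
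\end{equation}
The first one gives $0<\xi(t)\le(t-\theta)\gamma(t)$. Hence
$\gamma>0$ on $(\theta,T]$.

\smallskip
\textit{Step 2. Consequences of the bound $\widehat q\le\alpha$.}
For $h\le s\le T+h$,
$$
\widehat q_j(T+h)\ge\widehat q_j(s)+\int_s^{T+h}g_j\dd t,\qquad
\widehat q_j(T+h)\ge\int_s^{T+h}g_j^+\dd t.
$$
The second inequality follows by integrating over the final
subinterval on which $g_j>0$. Summation yields
\begin{equation}\label{budget}
\alpha\ge\int_h^{T+h}\Gamma\dd t,\qquad
\alpha\ge\sum_{j\in J}\widehat q_j(s)+\int_s^{T+h}\gamma\dd t.
\end{equation}

\smallskip
\textit{Step 3. The key inequality.} Put
$$
G=\max\{\Gamma(h),\gamma(T)\}>0,\qquad
H(v)=\int_0^v\frac{G\dd u}{G+\Lambda(\alpha-u)^+}.
$$
The function $v-H(v)$ increases on $[0,\alpha]$ and is constant
afterwards. We claim that
\begin{equation}\label{key}
\int_\theta^T\gamma\dd t\le\alpha-H(\alpha).
\end{equation}

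\textit{Case (i): $G=\Gamma(h)$.} Here
$\Gamma(t+h)\ge\max\{G,\Gamma(t)\}$. By \eqref{before}, on
$(0,\theta)$
$$
\frac{\mathrm{d}}{\mathrm{d}t}H(p)\le
G\,\frac{\Gamma(t+h)+\Lambda(\alpha-p)^+}{G+\Lambda(\alpha-p)^+}
\le\Gamma(t+h).
$$
So $H(\alpha)\le\int_0^\theta\Gamma(t+h)\dd t$. Since
$\gamma(t)\le\Gamma(t+h)$, inequality \eqref{key} follows from the
first inequality of \eqref{budget}.

In the remaining cases $G=\gamma(T)>\Gamma(h)$. Then $T>h$ and
$\int_T^{T+h}\gamma\dd t\ge Gh$.

\textit{Case (ii): $G>\Gamma(h)$ and $\theta\le h$.} On $(0,\theta)$
we have $\Gamma\le G$, and \eqref{before} gives
$H(\alpha)\le G\theta$. On $[\theta,h]$ we have $\gamma\le G$. By
the second inequality of \eqref{budget} with $s=h$,
$$
\alpha\ge\int_h^T\gamma\dd t+Gh\ge\int_\theta^T\gamma\dd t+G\theta
\ge\int_\theta^T\gamma\dd t+H(\alpha).
$$

\textit{Case (iii): $G>\Gamma(h)$ and $\theta>h$.} Use the second
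inequality of \eqref{budget} with $s=\theta$. As
$\alpha=\sum_{j\in J}q_j(\theta)$, it gives
$$
\int_\theta^T\gamma\dd t+Gh\le
\sum_{j\in J}[q_j(\theta)-\widehat q_j(\theta)].
$$
Apply Proposition \ref{P4} with the origin of time moved to $h$. The
right-hand side is at most $w(h)$, where $w=\sum_j\omega_jq_j$,
$0\le\omega_j\le1$ and $\sum_j\omega_j\lambda_j(h)\le\Lambda$. Since
$w\le q$, on $(0,h)$ we have
$$
w'\le\sum_j\omega_jf_j^+\le G+\Lambda(\alpha-w)^+.
$$
Therefore $H(w(h))\le Gh$, and
$$
\int_\theta^T\gamma\dd t\le w(h)-H(w(h))\le\alpha-H(\alpha).
$$
This proves \eqref{key}.

\smallskip
\textit{Step 4. Conclusion.} Put $x_0=\alpha\Lambda/G$ and
$x=\max\{x_0,\alpha/(1-\alpha)\}$. Then
$$
H(\alpha)=\alpha\,\frac{\log(1+x_0)}{x_0}\ge
\alpha\,\frac{\log(1+x)}{x}.
$$
On $(\theta,T)$ we have $0<\gamma\le G$, and so
$\gamma-\Lambda\xi\le\gamma(1-x_0\xi/\alpha)$. Thus \eqref{after}
gives $\xi'\le\gamma(1-x\xi/\alpha)$. Integrating and using
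\eqref{key}, we get
$$
1-\frac{x\xi(T)}{\alpha}\ge
\exp\Big(-\frac x\alpha\int_\theta^T\gamma\dd t\Big)
\ge(1+x)\ee^{-x}.
$$
Hence $q(T)=\alpha+\xi(T)\le\alpha(1+1/x)(1-\ee^{-x})
\le\Psi_1(\alpha)$.
\end{proof}

\begin{thm}\label{T1}
Let the client stations be initially empty, and let $0<\alpha<1$.

{\rm(i)} In every gradually ageing environment, for all $l<m$ and
$T>0$,
\begin{equation}\label{main1}
\mathbb{P}_l\{\tau(\Psi_1(\alpha))\ge T\}\ge
\mathbb{P}_m\{\tau(\alpha)\ge T\}.
\end{equation}
Under the coupling \eqref{shift}, $q(t)\le\kappa q^*(t)$ for all
$t$.

{\rm(ii)} For every $0<\eta<\Psi_1(\alpha)$ there is a network with
two client stations, in a gradually ageing Markov environment with
two states, such that
$\mathbb{E}_1\tau(\eta)<\mathbb{E}_2\tau(\alpha)<\infty$. Hence
neither $\Psi_1(\alpha)$ nor $\kappa$ can be replaced in {\rm(i)} by
a smaller number.
\end{thm}

\begin{proof}
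(i) By Proposition \ref{P1}, $\tau(\alpha)\ge T$ is equivalent to
$q(T)\le\alpha$. So \eqref{main1} follows from \eqref{shift} and
Proposition \ref{P7}. For the last assertion use
$\Psi_1(\alpha)\le\kappa\alpha$ and let $\alpha\downarrow q^*(t)$.

(ii) By \eqref{psi1} and continuity there are $a<\alpha<b<1$ with
$b(1-\ee^{-t_a})>\eta$. Define $t_0<t_a$ by
$b(1-\ee^{-t_0})=\eta$. Take $\mu_1$, $\mu_2$ and $\nu$ from
\eqref{ex}, and put
$$
\bl(\E_1)=(1,0),\qquad\bl(\E_2)=(1,\nu).
$$
The only transition is from $\E_1$ to $\E_2$, at rate $\epsilon$. By
Propositions \ref{P5} and \ref{P6} we can fix $n$ so that the
nonrandom value of $\tau(\alpha)$ under $\mathbb{P}_2$ is finite and
at least $t_a$.

Under $\mathbb{P}_1$ we have $\tau(\eta)=t_0$ with probability at
least $\ee^{-\epsilon t_0}$. In any case
$\tau(\eta)\le1/(b-\eta)$, because $q_1'\ge b-\eta$ while
$q\le\eta$. Thus $\mathbb{E}_1\tau(\eta)\to t_0<t_a$ as
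$\epsilon\to0$. The assertion about $\kappa$ follows on taking
$\alpha\le\alpha_*$.
\end{proof}

This also settles the comparison with fixed rates made in
\cite[Section 8]{A}. Consider any ageing environment, and let $q^0$
be the total queue when the rates are frozen at their initial
values. Apply Proposition \ref{P7} with $h=T$ to the rate path that
is frozen on $[0,T)$ and then runs through the actual path from its
beginning. We obtain
$$
q^0(T)\le\kappa q(T)\quad\text{for all }T.
$$
The constant is again best possible. To see this, let
$\epsilon\to\infty$ in the last example. By Proposition \ref{P3},
$q$ then approaches the total queue of network \eqref{ex}, while
$q^0(t)=b(1-\ee^{-t})$.

\subsection{Arbitrary ordered environments}
In the next proposition the rate paths need not be monotone.

\begin{prop}\label{P8}
Let $\bl\le\bl^*$, and let $\bq$ and $\bq^*$ be the corresponding
solutions starting from $0$. If $0<\alpha<1$ and $q^*\le\alpha$ on
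$[0,T]$, then $q\le\Psi_2(\alpha)$ on $[0,T]$.
\end{prop}

\begin{proof}
It is enough to estimate $q(T)$, assuming $q(T)>\alpha$. This time
put
$$
p_j(t)=\min_{t\le s\le T}q_j(s),\qquad p=\sum_jp_j.
$$
Then $p\le q$, $p(0)=0$ and $p(T)=q(T)$. Each $p_j$ is nondecreasing
and Lipschitz, and is locally constant where it differs from $q_j$.
Hence
\begin{equation}\label{pj}
0\le p_j'\le\lambda_j(1-q)\le\lambda_j(1-p).
\end{equation}
Choose $\theta$ with $p(\theta)=\alpha$. Let $s_j$ be the last time
in $[\theta,T]$ at which $q_j=p_j(\theta)$. Then $p_j$ is constant
on $[\theta,s_j]$, and $q_j>0$ on $(s_j,T]$. So
$\int_{s_j}^Tf_j\dd t=p_j(T)-p_j(s_j)$. Since
$f_j^*\ge f_j+\lambda_j(q-\alpha)$, and $q\ge p\ge\alpha$ on
$[\theta,T]$, relations \eqref{fluid} and \eqref{pj} give
$$
q_j^*(T)\ge\int_{s_j}^Tf_j^*\dd t\ge
\int_{s_j}^Tp_j'\Big(1+\frac{p-\alpha}{1-p}\Big)\dd t
=(1-\alpha)\int_\theta^T\frac{p_j'}{1-p}\dd t.
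$$
Summing over $j$, we get
$\alpha\ge(1-\alpha)\log\frac{1-\alpha}{1-q(T)}$, that is,
$q(T)\le\Psi_2(\alpha)$.
\end{proof}

This bound is already approached by an ageing environment that skips
a single state.

\begin{thm}\label{T2}
Let the client stations be initially empty, and let $0<\alpha<1$.

{\rm(i)} If $\E_l\preceq\E_m$, then for all $T>0$
$$
\mathbb{P}_l\{\tau(\Psi_2(\alpha))\ge T\}\ge
\mathbb{P}_m\{\tau(\alpha)\ge T\}.
$$
Under any coupling with $\bl\le\bl^*$ we have
$\max_{t\le T}q(t)\le2\max_{t\le T}q^*(t)$.

{\rm(ii)} For every $0<\eta<\Psi_2(\alpha)$ there is a network with
two client stations, in an ageing Markov environment with three
states, such that $\E_1\preceq\E_2\preceq\E_3$ and
$\mathbb{E}_1\tau(\eta)<\mathbb{E}_2\tau(\alpha)<\infty$. Hence
neither $\Psi_2(\alpha)$ nor $2$ can be replaced in {\rm(i)} by a
smaller number.
\end{thm}

\begin{proof}
Part (i) follows from Proposition \ref{P8}. For (ii) choose
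$a<\alpha$ and $0<\rho<\rho'<a/(1-a)$ such that
$1-(1-a)\ee^{-\rho}>\eta$. Then choose $K>1$ and $s_0>0$ so large
that $b=1-(1-a)/K$ satisfies
\begin{equation}\label{choice}
b>\alpha,\qquad b-(b-a)\ee^{-\rho}-a\ee^{-s_0}>\eta.
\end{equation}
Let $\mu_1=1-a$, $\mu_2=n$, $\nu=n/(1-a)$, and
$$
\bl(\E_1)=(1,0),\qquad\bl(\E_2)=(1,\nu),\qquad\bl(\E_3)=(K,\nu).
$$
Both $\E_1$ and $\E_2$ pass at rate $\epsilon$ to the absorbing
state $\E_3$. Using the same transition time $\sigma$ for both, we
see that $\E_1\preceq\E_2\preceq\E_3$. In state $\E_3$ we have
$f_1=K(b-q)$ and $f_2=\nu(a-q)$. In particular, from any initial
state,
\begin{equation}\label{crude}
\tau(v)\le\sigma+\frac1{K(b-v)}\quad\text{for }v<b.
\end{equation}

Start from $\E_1$. Then $\bq(\sigma)=(a-a\ee^{-\sigma},0)$. The
solution in state $\E_3$ starting from $(a,0)$ is
$(b-(b-a)\ee^{-Kt},0)$. By Proposition \ref{P3} and \eqref{choice},
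\begin{equation}\label{young}
\tau(\eta)\le\sigma+\rho/K\quad\text{if }\sigma\ge s_0.
\end{equation}

Start from $\E_2$. Then $q\le a$ until time $\sigma$, so
$\tau(\alpha)\ge\sigma$, and
$$
\bq(\sigma)=\frac{a(1-\ee^{-(1+\nu)\sigma})}{1+\nu}\,(1,\nu).
$$
As $n\to\infty$, this tends to $(0,a)$ uniformly in $\sigma\ge s_0$.
Let $\widehat\bq$ be the solution in state $\E_3$ starting from
$(0,a)$. While $\widehat q_2>0$, we have
$\widehat q\,'=K(b-\widehat q)+\nu(a-\widehat q)$, and so
$$
a\le\widehat q(t)\le\frac{Kb+\nu a}{K+\nu},\qquad
\widehat q_1(t)\le K(1-a)t.
$$
It follows that $\widehat q_2(t)\ge a-K(1-a)t$, so these bounds hold
for all $t\le\rho'/K$. The upper bound for $\widehat q$ tends to
$a<\alpha$ as $n\to\infty$. By Proposition \ref{P3} we can therefore
fix $n$ so that
\begin{equation}\label{old}
\tau(\alpha)\ge\sigma+\rho'/K\quad\text{if }\sigma\ge s_0.
\end{equation}

Finally let $\epsilon\to0$, so that $\mathbb{P}\{\sigma<s_0\}\to0$.
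By \eqref{crude}, \eqref{young} and \eqref{old}, both expectations
are finite and
$$
\liminf_{\epsilon\to0}\,
[\mathbb{E}_2\tau(\alpha)-\mathbb{E}_1\tau(\eta)]
\ge(\rho'-\rho)/K>0.
$$
The assertion about the constant $2$ follows on taking $\alpha$
small.
\end{proof}

\section{Application: comparison of repair strategies}\label{App}

\subsection{Payments that favor the better repair}
Suppose that one pays at rate $F(\bq(t))$, where $F$ is a continuous
function on $\{\mathbf{x}\ge0:\sum_jx_j<1\}$.

\begin{thm}\label{T3}
Let $k\ge2$, and let the client stations be initially empty. The
inequality
\begin{equation}\label{pay}
\mathbb{E}_l\int_0^TF(\bq(t))\dd t\le
\mathbb{E}_m\int_0^TF(\bq(t))\dd t
\end{equation}
holds for all service rates, all gradually ageing environments, all
$l<m$ and all $T$ if and only if
$F(\mathbf{x})=\varphi(x_1+\ldots+x_k)$ with $\varphi$ nondecreasing
and concave. For such $F$ it holds in every ageing environment in
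which $\E_l\preceq\E_m$.
\end{thm}

\begin{proof}
\textit{Sufficiency.} Let $\bl\le\bl^*$ be nondecreasing rate paths.
By approximation we may assume that $\varphi$ is piecewise linear.
Let $\varphi'$ be its right derivative. By Proposition \ref{P1} the
function $\varphi'(q^*(t))$ is nonnegative and nonincreasing.
Concavity, the second mean value theorem and Proposition \ref{P2}(i)
give, for some $s\in[0,T]$,
$$
\int_0^T[\varphi(q^*)-\varphi(q)]\dd t\ge
\int_0^T\varphi'(q^*)D'\dd t=\varphi'(0)D(s)\ge0.
$$

\textit{Necessity.} Apply \eqref{pay} to two-state Markov
environments, and let the transition rate tend to $0$. We obtain
\begin{equation}\label{payc}
\int_0^TF(\bq)\dd t\le\int_0^TF(\bq^*)\dd t
\end{equation}
for all constant nonzero rates $\bl\le\bl^*$. Dividing by
$T\to\infty$, we get $F(\bq(\infty))\le F(\bq^*(\infty))$.

Let $\mathbf{x}$ have positive components with sum $b<1$, let
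$\mu_j=(1-b)x_j$, and let $\mathbf{e}=(1,0,\ldots,0)$. By
Proposition \ref{P5}, the rate vectors
$x_1\mathbf{e}\le\mathbf{x}\le\mathbf{x}+\delta\mathbf{e}$ produce
the limits $b\mathbf{e}$, $\mathbf{x}$ and $b'\mathbf{e}$, where
$b'$ ranges over $(b,1)$ as $\delta$ ranges over $(0,\infty)$. With
$\varphi(v)=F(v\mathbf{e})$ this gives
$\varphi(b)\le F(\mathbf{x})\le\varphi(b')$. So $\varphi$ is
nondecreasing, and by continuity
$F(\mathbf{x})=\varphi(\sum_jx_j)$ everywhere.

Now let $0<a<a'<b<1$, and put
$S(v)=[\varphi(b)-\varphi(v)]/(b-v)$. Apply \eqref{payc} to the two
networks \eqref{ex} with parameters $a$ and $a'$. Any further
stations are given rates $\lambda_j\le\mu_j$ and stay empty. Letting
$n\to\infty$, we get
$$
\int_0^T[\varphi(b)-\varphi(q^a)]\dd t\ge
\int_0^T[\varphi(b)-\varphi(q^{a'})]\dd t.
$$
The time until $q^a$ reaches $a'$ contributes
$aS(a)+\int_a^{a'}S(v)\dd v$ to the left-hand side. The time spent
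by $q^{a'}$ at $a'$ contributes $a'S(a')$ to the right-hand side.
From then on both functions follow the same curve, which tends to
$b$, with a fixed delay. So the difference of the remaining
contributions vanishes as $T\to\infty$, and
\begin{equation}\label{S}
aS(a)+\int_a^{a'}S(v)\dd v\ge a'S(a').
\end{equation}
If $S(a)<S(a'')$ for some $a''\in(a,b)$, then \eqref{S} fails at a
point $a'$ where $S$ attains its maximum over $[a,a'']$. Hence $S$
is nonincreasing on $(0,b)$ for every $b$, which means that
$\varphi$ is concave.
\end{proof}

For ordered rates that are not monotone in time, even the linear
payment can be reversed completely. Let $\mu_1=\epsilon^2$ and
$\mu_2=1$. Let $\bl=(\epsilon^{-1},0)$ and
$\bl^*=(\epsilon^{-1},\epsilon^{-2})$ on $[0,1)$, and let both paths
vanish afterwards. Then $q_1(1)\to1$ as $\epsilon\to0$, and $q_1$
loses at most $\epsilon$ by time $1/\epsilon$. On the other hand,
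$q_2^*(1)\le1$ implies $\int_0^1(1-q^*)\dd t\le2\epsilon^2$. So
$q_1^*\le2\epsilon$, while $q_2^*=0$ after time $2$. The averages of
$q$ and $q^*$ over $(0,1/\epsilon)$ thus tend to $1$ and to $0$,
respectively.

\subsection{Dependence on the horizon}
For a set $B$ of client stations denote
$$
V_l(T)=\mathbb{E}_l\int_0^T
\mathbb{I}\Big\{\sum_{j\in B}q_j(t)>\frac12\Big\}\dd t.
$$
The expected expenses of the two strategies of Section \ref{Mot} are
$X+CV_1(T)$ and $Y+CV_2(T)$.

\begin{thm}\label{T4}
Let $l_1,\ldots,l_n\in\{1,2\}$ and $\delta>0$. There are a network
with $2n$ initially empty client stations, a gradually ageing Markov
environment with two states, a set $B$, and horizons
$1/\delta<T_1<\ldots<T_n$ such that
$$
V_{l_i}(T_i)<\delta T_i,\qquad V_{3-l_i}(T_i)>(1-\delta)T_i,
\qquad i=1,\ldots,n.
$$
In particular, for given $X$, $Y$ and $C>0$ and small $\delta$,
strategy $l_i$ is the more profitable one on $(0,T_i)$ for every
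$i$.
\end{thm}

\begin{proof}
Fix $\frac12<b_1<\ldots<b_{2n}<1$. For large $R$ put
$$
\mu_j=(1-b_j)R^{-j},\qquad\lambda_j(\E_2)=R^{-j},\qquad
T_i=R^{2i+1/2}.
$$
Let $\lambda_j(\E_1)$ be $R^{-j}$ for odd $j$ and $0$ for even $j$.
From the pair $\{2i-1,2i\}$ include in $B$ the station $2i$ if
$l_i=1$, and the station $2i-1$ if $l_i=2$.

First freeze the environment in state $\E_l$. Let $d=2i-2+l$ and
$t=sT_i$, where $s\in(0,1]$ is fixed. For $j>d$ we have
$q_j(t)\le\lambda_jt\le R^{-1/2}$. From $q_d(t)\le1$ and
\eqref{closed} we obtain $\overline q(t)\ge b_d-s^{-1}R^{-1/2}$. So
for large $R$ all stations $j<d$ are empty at time $t$. Since
$q(t)\ge\overline q(t)$, it follows that
$\liminf_{R\to\infty}q_d(t)\ge b_d>\frac12$, while all other queues
tend to $0$. By dominated convergence, $V_l(T_i)/T_i$ tends to $1$
if $d\in B$ and to $0$ otherwise. By construction, $d\in B$ exactly
when $l\ne l_i$.

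Fix $R$ for which the required strict inequalities hold. They
persist when $\E_1$ passes to $\E_2$ at a sufficiently small
positive rate.
\end{proof}

\section{A numerical example}\label{Num}
The parameters need not be extreme for the effect to be close to its
worst case. Let $\mu_1=0.2$, $\mu_2=49.5$, $\bl(\E_1)=(1,0)$ and
$\bl(\E_2)=(1,99)$. Let $T=3$, and let the sojourn in $\E_1$ last
$3$ units of time. In the notation of \eqref{ex}, $a=0.5$, $b=0.8$
and $\nu=99$.

After the thorough repair, which leads to $\E_1$, we have
$q(t)=0.8(1-\ee^{-t})$. After the simple repair, which leads to
$\E_2$, relation \eqref{exsol} gives
$q^*(t)=0.503(1-\ee^{-100t})$ until the fast station empties at time
$t\approx1.677$. From then on
$$
q^*(t)\approx0.8-0.297\,\ee^{-(t-1.677)}.
$$
At time $1.677$ the total queues are approximately $0.650$ and
$0.503$. Their ratio $1.293$ is within half a percent of $\kappa$.

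For $\alpha=0.6$ the network is at risk at time $1.386$ after the
thorough repair, and only at time $2.072$ after the simple one. The
times spent above this level in $(0,3)$ are $1.614$ and $0.928$. The
integrals of the total queue over $(0,3)$ are $1.640$ and $1.679$,
in the order required by Theorem \ref{T3}.

\section{Concluding remarks}\label{Con}
We have determined how far the monotonicity proposed in \cite{A} is
valid for the limiting processes with initially empty client
stations. In a gradually ageing environment it holds for
nondecreasing concave payments for the total queue and, when
$k\ge2$, for no other continuous payment. A bound for the time to
risk survives a repair once the level $\alpha$ is raised to
$\Psi_1(\alpha)$. For general ordered environments the level must be
raised to $\Psi_2(\alpha)$. Neither level can be lowered.

The proof of Theorem \ref{T1} uses the empty start, and also the
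direct return of each unit from a client station to the server
station. We do not know the best constants for gradually ageing
networks with an initial backlog or with routing between client
stations.

\end{document}
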